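# Convergence in Finite Precision in the Single Facility Minisum Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized Weiszfeld procedure minimizes a weighted sum of $l_p$ distances to $m$ points in $\mathbb R^N$, $1\le p\le2$, provided that no iterate falls on a singular point. Brimberg and Chen argued that failure from a random start becomes unlikely as the precision of the computations grows. We show that the precision required depends on the direction of rounding. Let the points have integer coordinates, and let $L$ be the logarithmic size of the data. Suppose that each new coordinate is rounded to $b$ binary places, away from the nearest corresponding coordinate of a demand point. Then, for fixed $p$, a value of $b$ of order $L+\log(1/\varepsilon)$ suffices to reach relative error $\varepsilon$ from *every* starting point. The number of iterations is $O(m^2b^3/\varepsilon)$, and $O(mb+b/\varepsilon)$ when $p=1$ or $2$. No smoothing or line search is used. With rounding to nearest, up, or down, there are collinear instances of size polynomial in $m$ for which exponentially many places are not enough: from a random start, with probability exponentially close to one, the cost remains a fixed percentage above the optimum forever.

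**Keywords**—Single facility minisum location problem, $l_p$ norm, Weiszfeld procedure, Singular points, Rounding, Iteration complexity.

## 1. INTRODUCTION

In the single facility minisum, or Fermat-Weber, problem, a facility is to be placed so that the total cost of serving $m$ customers is as small as possible. If customer $i$ is located at $a_i\in\mathbb R^N$ and has weight $w_i>0$, the model is

$$\min_x\ W(x)=\sum_{i=1}^m w_i\|x-a_i\|,\qquad \|z\|=\Big(\sum_{t=1}^N|z_t|^p\Big)^{1/p}. \tag{1}$$

We assume throughout that $1\le p\le 2$, and write $W^*$ for the optimal value.

The classical method for (1) is the fixed-point iteration of Weiszfeld [1]. Kuhn [2] proved its convergence for $p=2$, and Brimberg and Love [3] for $1\le p\le2$. Both results assume that the iterates avoid the singular points of the iteration. These are the demand points when $p=2$, and the hyperplanes $x_t=a_{it}$ when $p<2$. The starting points that violate the assumption are discussed in [4–7] for Euclidean distances. For $l_p$ distances, Brimberg and Chen [8] concluded that they form a set of measure zero. They inferred that the probability of failure from a random start tends to zero as the precision is increased.

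This inference leaves open how much precision is needed. It also leaves open the number of iterations, since the steps become very short near a singular point even if that point is never hit. Local rates are given by Katz [9] and by Brimberg and Love [10]. For $p=2$, Beck and Sabach [11] obtain a global $O(1/k)$ rate from a specially chosen starting point. Their constant grows without bound as the best demand point comes close to satisfying the optimality condition. We know of no global iteration bound for the unsmoothed procedure when $1<p<2$.

The usual remedies change either the model or the step. Morris [12] smooths the distances, and Beck [13] gives rates for smoothed iterations of this type. Vardi and Zhang [14] redefine the Euclidean step at the demand points. For $p<2$, Lai *et al.* [15] leave the singular hyperplanes by a line search, and prove convergence to the optimum when $p>1$ and the sequence has a nonsingular cluster point. Interior-point methods solve (1) with only a polylogarithmic dependence on the inverse accuracy [16,17]. Our subject is the classical iteration itself, as it runs with finitely many digits.

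We prove two results for demand points with integer coordinates.

The first (Theorem 6) concerns rounding each new coordinate *away* from the nearest value $a_{it}$. With this rule, the procedure reaches relative error $\varepsilon$ from every starting point. For fixed $p$, the number $b$ of binary places need only be logarithmic in the magnitude of the data and in $1/\varepsilon$. The number of iterations is then a polynomial in $m$ and $b$, divided by $\varepsilon$. Ties, collinear points and singular optima are all allowed. The same bound holds in exact arithmetic when the iterates stay $2^{-b}$ away from the hyperplanes $x_t=a_{it}$. This gives a quantitative form of the theorem in [3].

The second (Theorem 8) shows that the direction of rounding is essential. With any of the usual rules there are collinear instances on which a random start almost always fails, even with exponentially many binary places. Moving an iterate off a singular hyperplane whenever it would be rounded onto one does not repair this.

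Section 2 describes the procedure and the rounding rules. The two results are proved in Sections 3 and 4.

## 2. REVIEW OF THE PROCEDURE AND THE ROUNDING RULES

Let $a_1,\dots,a_m$, $m\ge2$, be distinct points of $\mathbb Z^N$. Rational data are brought to this form by scaling. As in [8], we discard any coordinate in which all the points agree. The weights are normalized so that $\sum_i w_i=1$. Let $B$ be the smallest axis-parallel box containing the points, let $D$ be the length of its longest side, and put

$$L=\log_2\frac{ND}{w_{\min}},\qquad w_{\min}=\min_i w_i .$$

Note that $L\ge1$ and $m\le1/w_{\min}$. Also $W^*\ge w_{\min}\|a_1-a_2\|\ge w_{\min}$.

Write $\rho_i=\|x-a_i\|$. The procedure replaces $x$ by $f(x)$, where

$$f_t(x)=\frac1{s_t}\sum_{i=1}^m y_{it}\,a_{it},\qquad y_{it}=\frac{w_i|x_t-a_{it}|^{p-2}}{\rho_i^{\,p-1}},\qquad s_t=\sum_{i=1}^m y_{it}. \tag{2}$$

Each $f_t(x)$ is a weighted average of $a_{1t},\dots,a_{mt}$, so $f(x)\in B$. The formula is undefined if $p<2$ and $x_t=a_{it}$ for some $i$, or if $p=2$ and $x=a_i$. Following [3,8], coordinate $t$ is then left unchanged.

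We call $a_{1t},\dots,a_{mt}$ the *data values* of coordinate $t$. Let $e_t(y)$ be the distance from a number $y$ to the nearest of them.

The iterates are stored as multiples of $\delta=2^{-b}$, where $b\ge1$ is an integer. A *rounding rule* is a nondecreasing map $\psi:\mathbb R\to\mathbb Z$ such that $|\psi(u)-u|<1$ for $u\ne0$, and $|\psi(0)|\le1$. A value $y$ of coordinate $t$ is stored as

$$\alpha+\delta\,\psi\Big(\frac{y-\alpha}{\delta}\Big),\qquad\text{where $\alpha$ is a data value nearest to $y$.} \tag{3}$$

The starting point is stored in this way. At each iteration, $f_t(x^k)$ is evaluated with an arbitrary error of at most $\delta^2$, possibly zero, and the result is stored as $x_t^{k+1}$. Since the $y_{it}$ are positive, it is enough to know them to relative accuracy of order $\delta^2/D$.

Two kinds of rule are distinguished.

(a) The *outward* rule has $\psi(u)=\lceil u\rceil$ for $u>0$, $\psi(u)=\lfloor u\rfloor$ for $u<0$, and $\psi(0)=\pm1$.

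(b) A rule is *inward* if $|\psi(u_0)|<|u_0|$ for at least one $u_0$ with $|u_0|>1$.

Ordinary rounding to nearest, up, and down have the form (3), because $\alpha/\delta$ is an even integer. All three are inward, and they remain so if a zero value of $\psi$ is replaced by $\pm1$. A rule that never takes the value zero is either outward or inward.

## 3. ANALYSIS OF OUTWARD ROUNDING

Call a finite or infinite sequence $(x^k)$ *admissible* if, for all $i$, $t$ and all relevant $k$,

$$\delta\le|x_t^k-a_{it}|\le D+1, \tag{4}$$

$$|x_t^{k+1}-f_t(x^k)|\le2\delta, \tag{5}$$

$$e_t\big(f_t(x^k)\big)\le(1+\delta)\,e_t\big(x_t^{k+1}\big). \tag{6}$$

The midpoints between data values are multiples of $\delta$. Hence the outward rule stores $y$ as a number $z$ with $|z-y|\le\delta$ and $e_t(z)\ge\max\{e_t(y),\delta\}$. It follows that the iterates $x^1,x^2,\dots$ produced with this rule are admissible, whatever the starting point. An exact sequence $x^{k+1}=f(x^k)$ in $B$ is admissible as long as $e_t(x_t^k)\ge\delta$ for all $t$.

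Until Theorem 6, assume that $1<p\le2$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|$. Let $\varphi(r)=\operatorname{sign}(r)|r|^{p-1}$ act on vectors coordinatewise, so that $\|\varphi(z)\|_*=\|z\|^{p-1}$. At a point $x$ satisfying (4), put

$$c_i=w_i\rho_i^{1-p},\qquad g=\nabla W(x)=\sum_i c_i\varphi(x-a_i),\qquad \gamma=\|g\|_*,$$

$$d=f(x)-x,\qquad \sigma=\sum_i\frac{w_i}{\rho_i}.$$

Then $\gamma\le1$ and $d_t=-g_t/s_t$. An index $k$ on these quantities means evaluation at $x^k$.

Our first lemma is the descent property of [2,3,12], with the amount of descent recorded.

**Lemma 1.** *We have $W(x)-W(f(x))\ge\frac12\sigma\|d\|^2$ and $\sigma\|d\|\le\gamma$.*

**Proof.** If $r$ has no zero coordinate, Hölder's inequality gives $\|z\|^2\le\|r\|^{2-p}\sum_t|r_t|^{p-2}z_t^2$. With $r=x-a_i$, this reads

$$w_i\|z\|^2/\rho_i\le\sum_t y_{it}z_t^2. \tag{7}$$

Since $\|z-a_i\|\le\frac12\rho_i+\frac12\|z-a_i\|^2/\rho_i$, we obtain

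$$W(z)\le Q(z):=\tfrac12W(x)+\tfrac12\sum_{i,t}y_{it}(z_t-a_{it})^2 .$$

Now $Q(x)=W(x)$, and $Q$ is minimized at $f(x)$. Thus $W(x)-W(f(x))\ge\frac12\sum_t s_td_t^2$. By (7),

$$\sigma\|d\|^2\le\sum_t s_td_t^2=-g\cdot d\le\gamma\|d\|,$$

and both assertions follow. ∎

When $p<2$, the number $s_t$ can be very large near a singular hyperplane, so a large gradient need not produce much descent. We therefore follow the gradient itself, first with the coefficients $c_i$ held fixed. Put $\theta=1-(p-1)/9$.

**Lemma 2.** *For each $t$ there is $\beta_t\in[-\theta,1]$ such that*

$$\sum_i c_i\,\varphi\big(f_t(x)-a_{it}\big)=\beta_t\,g_t .$$

*Moreover, $\beta_t\le\theta$ unless $p<2$ and $|d_t|>8e_t(x_t)$.*

**Proof.** Let $\kappa(z)=(\varphi(z)-1)/(z-1)$, with $\kappa(1)=p-1$. For $r\ne0$,

$$\varphi(r+d_t)-\varphi(r)=|r|^{p-2}d_t\,\kappa(1+d_t/r).$$

Take $r=x_t-a_{it}$, multiply by $c_i$, and sum over $i$. Since $s_td_t=-g_t$, the identity in the lemma holds with

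$$\beta_t=1-\sum_i\frac{y_{it}}{s_t}\,\kappa\Big(1+\frac{d_t}{x_t-a_{it}}\Big).$$

For $z\ge0$ we have $0<\kappa(z)\le1$. For $z<0$,

$$0<\kappa(z)=\frac{1+|z|^{p-1}}{1+|z|}\le2^{2-p}(1+|z|)^{p-2}\le 2^{2-p}\le3-p\le1+\theta .$$

Hence $\beta_t\in[-\theta,1]$. If $p=2$, then $\kappa\equiv1$ and $\beta_t=0$. If $|d_t|\le8e_t(x_t)$, every argument of $\kappa$ above lies in $[-9,9]$. On this interval $\kappa(z)\ge(p-1)/9$, because $\kappa(z)$ is the mean of $\varphi'(r)=(p-1)|r|^{p-2}$ between $1$ and $z$. Thus $\beta_t\le\theta$. ∎

We now fix the parameters. Let $0<\varepsilon\le1$, and suppose that

$$b\ge C_0\big(L+\log_2(1/\varepsilon)\big). \tag{8}$$

Put $M=mb$ if $p<2$, and $M=1$ if $p=2$. Define

$$K=M\big\lceil C_1b\,(m+M/\varepsilon)\big\rceil,\qquad \varepsilon_1=\varepsilon/18,\qquad H=N(D+1),\qquad\Delta=2N\delta,$$

$$r_0=\delta^{1/2},\qquad r_1=2r_0+(6KHr_0)^{1/2},\qquad\tau=3(\Delta/r_0)^{p-1}.$$

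The constant $C_1\ge1$ will be chosen in the proof of Theorem 6, in terms of $p$ alone.

By (8), $b\ge C_0$, and each of $N$, $D$, $m$, $1/w_{\min}$, $1/\varepsilon$ is at most $\delta^{-1/C_0}$. Also $K\le4C_1m^2b^3/\varepsilon$. So if $C_0$ is large enough in terms of $p$ and $C_1$, each of $H$, $K$, $1/\varepsilon_1$, $1/W^*$ is at most $\delta^{-(p-1)/20}$. After a further increase of $C_0$, we have $b\ge3$, $\delta\le\varepsilon_1$, and

$$H<\delta^{-1/2},\quad K\Delta\le\varepsilon_1r_0,\quad r_0\le\frac{\varepsilon W^*}4,\quad K\tau\le\varepsilon_1,\quad20Nr_1^{p-1}\le\varepsilon_1. \tag{9}$$

Let $x^0,\dots,x^K$ be admissible. Then $\rho_i^k\le H$ and $\|x^{k+1}-f(x^k)\|\le\Delta$. Since $W$ is 1-Lipschitz, Lemma 1 shows that $V_k=W(x^k)-k\Delta$ satisfies

$$V_k-V_{k+1}\ge\tfrac12\sigma_k\|d^k\|^2 . \tag{10}$$

In Lemmas 3–5 we assume, with a view to a contradiction, that

$$W(x^k)>(1+\varepsilon/2)W^*,\qquad k=0,\dots,K. \tag{11}$$

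If $x^*$ is optimal, the triangle inequality gives $\|z-x^*\|\le W(z)+W^*$. By convexity, every subgradient of $W$ at $z$ therefore has dual norm at least $(W(z)-W^*)/(W(z)+W^*)$. Consequently,

$$W(z)\ge(1+\varepsilon/4)W^*\ \Longrightarrow\ \|v\|_*\ge2\varepsilon_1\ \text{ for all }v\in\partial W(z). \tag{12}$$

In particular, $\gamma_k\ge2\varepsilon_1$ for $k\le K$.

Call an index $k<K$ *outer* if $\rho_i^k\ge r_0$ for all $i$. Put

$$\mu_k=\frac{\sigma_k\|d^k\|}{\gamma_k}\le1,\qquad\nu_k=\mu_k+\frac{\tau}{\gamma_k}.$$

The next lemma shows that the gradient contracts over $M$ outer steps unless the $\nu_k$ are large. Lemma 4 then limits the sum of the $\nu_k$, and Lemma 5 limits the time spent near the demand points.

**Lemma 3.** *If $k,\dots,k+M-1$ are outer, then*

$$\ln\gamma_{k+M}\le\ln\gamma_k-\frac{p-1}9+2\sum_{j=k}^{k+M-1}\nu_j .$$

**Proof.** In this proof, $j$ ranges over $k,\dots,k+M-1$. Define $\eta^j$ by

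$$g_t^{j+1}=\beta_t^jg_t^j+\eta_t^j, \tag{13}$$

and let $\tilde g=\sum_ic_i^j\varphi(x^{j+1}-a_i)$. Since $|1-z^{p-1}|\le|1-z|$ for $z\ge0$,

$$\|g^{j+1}-\tilde g\|_*\le\sum_iw_i\Big|1-\big(\rho_i^{j+1}/\rho_i^j\big)^{p-1}\Big|\le\sigma_j\|x^{j+1}-x^j\|\le\sigma_j\|d^j\|+\Delta/r_0 .$$

Since $|\varphi(y)-\varphi(z)|\le2|y-z|^{p-1}$,

$$\Big\|\tilde g-\sum_ic_i^j\varphi\big(f(x^j)-a_i\big)\Big\|_*\le2(\Delta/r_0)^{p-1}.$$

As $\Delta\le r_0$, these bounds and Lemma 2 give

$$\|\eta^j\|_*\le\sigma_j\|d^j\|+\tau=\nu_j\gamma_j. \tag{14}$$

We claim that, for every $t$,

$$|g_t^{k+M}|\le\theta|g_t^k|+\sum_j|\eta_t^j|. \tag{15}$$

Recall that $|\beta_t^j|\le1$. There are three cases.

(a) *Some $\beta_t^j\le\theta$.* Then $|\beta_t^j|\le\theta$, and (15) follows by iterating (13).

(b) *All $\beta_t^j>\theta$, and $g_t^jg_t^{j+1}\le0$ for some $j$.* Then $|g_t^{j+1}|\le|\eta_t^j|$, and (15) follows by iterating (13) from $j+1$.

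(c) *All $\beta_t^j>\theta$, and all $g_t^j$ have the same strict sign.* We show that this cannot occur. By Lemma 2, $p<2$, so $M=mb$. By symmetry, assume that all $d_t^j>0$. Let $\alpha_j$ be a data value nearest to $x_t^j$, and let $E_j=|x_t^j-\alpha_j|\ge\delta$. Lemma 2 and (5) give

$$x_t^{j+1}\ge x_t^j+8E_j-2\delta\ge x_t^j+6E_j\ge\alpha_j+5E_j .$$

Thus $x_t^j$ increases with $j$, and $E_l\ge5E_j$ whenever $l>j$ and $\alpha_l=\alpha_j$. By (4) and (9), each data value occurs among the $\alpha_j$ at most $1+\log_5((D+1)/\delta)<b$ times. This gives $M<mb$, a contradiction.

This proves (15). Put $Y=\sum_j\nu_j$. By (13) and (14), $\gamma_{j+1}\le(1+\nu_j)\gamma_j$, and hence

$$\sum_j\|\eta^j\|_*\le\gamma_k\Big(\prod_j(1+\nu_j)-1\Big)\le\gamma_k(e^Y-1).$$

Taking dual norms in (15) and using the convexity of the exponential, we obtain

$$\gamma_{k+M}\le(\theta+e^Y-1)\gamma_k\le\theta e^{Y/\theta}\gamma_k .$$

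The lemma follows, since $\ln\theta\le-(p-1)/9$ and $1/\theta\le2$. ∎

The proof of the next lemma uses the telescoping of reciprocals familiar from the $O(1/k)$ bound for gradient descent. Here it is applied separately in each dyadic shell around each demand point.

**Lemma 4.** *The sum of $\nu_k$ over all outer indices is at most $mb+1+(50Kb/\varepsilon_1)^{1/2}$.*

**Proof.** By (10),

$$\mu_k^2\le\frac{2\sigma_k(V_k-V_{k+1})}{\gamma_k^2}=2\sum_iw_i\,\frac{V_k-V_{k+1}}{\rho_i^k\gamma_k^2}. \tag{16}$$

For each $i$ and each $R\in\{r_0,2r_0,\dots,2^{b-1}r_0\}$, let

$$I(i,R)=\{k<K:\ R\le\rho_i^k<2R\}.$$

For fixed $i$, these $b$ sets cover all outer indices, because $H<2^br_0$.

Suppose that $I(i,R)$ is nonempty, with largest element $l$. For $k\le l$, put $U_k=V_k-V_l+\varepsilon_1R$. This sequence is nonincreasing, and $U_l=\varepsilon_1R$. For $k\in I(i,R)$, convexity gives $W(x^k)-W(x^l)\le\gamma_k\|x^k-x^l\|\le4R\gamma_k$. Therefore

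$$U_k\le4R\gamma_k+K\Delta+\varepsilon_1R\le5R\gamma_k .$$

It follows that

$$\sum_{k\in I(i,R),\,k<l}\frac{V_k-V_{k+1}}{\rho_i^k\gamma_k^2}\le25R\sum_{k<l}\frac{U_k-U_{k+1}}{U_k^2}\le25R\sum_{k<l}\Big(\frac1{U_{k+1}}-\frac1{U_k}\Big)\le\frac{25}{\varepsilon_1}.$$

At most $mb$ indices are the largest element of some $I(i,R)$, and for these we use $\mu_k\le1$. By (16), the sum of $\mu_k^2$ over the remaining outer indices is at most $50b/\varepsilon_1$. The Cauchy-Schwarz inequality bounds the sum of the corresponding $\mu_k$ by $(50Kb/\varepsilon_1)^{1/2}$. Finally, $\sum_{k<K}\tau/\gamma_k\le1$ by (9). ∎

Near a demand point, a rounding error may be as large as the step itself, and its direction matters. The next lemma is the only place where (6) is used. It is a finite-precision version of Kuhn's observation [2] that a nonoptimal demand point repels the iterates. The averaging in the proof is related to the logarithmic potentials used for reweighted least squares in [18].

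Suppose that $\rho_j^k<r_0$ for some $k\le K$, and let $k_1$ and $k_2$ be the first and last such indices. We call $[k_1,k_2]$ the *visit* to $a_j$.

**Lemma 5.** *The visit to $a_j$ satisfies $k_2-k_1\le b+w_jb/\varepsilon_1$.*

**Proof.** Translate so that $a_j=0$. Put $n=k_2-k_1$, and assume that $n\ge b$.

We have $V_{k_1}-V_{k_2}\le2r_0+K\Delta\le3r_0$ and $\sigma_k\ge1/H$. By (10), $\sum_{k_1\le k<k_2}\|d^k\|^2\le6Hr_0$, so the sum of these $\|d^k\|$ is at most $(6KHr_0)^{1/2}$. Hence, for $k_1\le k<k_2$, the points $x^k$, $x^{k+1}$ and $f(x^k)$ all have norm at most $r_1$. By (9), $r_1<1/2$.

Let

$$G=\sum_{i\ne j}w_i\|a_i\|^{1-p}\varphi(-a_i).$$

Then $\partial W(0)=\{G+w_jv:\|v\|_*\le1\}$. Also $W(0)\ge W(x^{k_1})-r_0\ge(1+\varepsilon/4)W^*$. By (12),

$$\|G\|_*\ge w_j+2\varepsilon_1. \tag{17}$$

Fix $t$, and let $x=x^k$ with $k_1\le k<k_2$. From (2),

$$f_t(x)\sum_{i:\,a_{it}=0}y_{it}=-\sum_{i:\,a_{it}\ne0}y_{it}\big(f_t(x)-a_{it}\big). \tag{18}$$

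If $a_{it}\ne0$, then $\|a_i\|\ge|a_{it}|\ge1$. The term $y_{it}(f_t(x)-a_{it})$ then equals $w_i\|a_i\|^{1-p}\varphi(-a_{it})$, which has modulus at most $w_i$, multiplied by a factor between $(1-r_1)/(1+r_1)$ and its reciprocal. Thus the right side of (18) has modulus at least $|G_t|-4r_1$.

On the left side, $\rho_i\ge1/2$ for $i\ne j$, and so

$$|x_t|\sum_{i:\,a_{it}=0}y_{it}\le w_jz_t^k+(2r_1)^{p-1},\qquad\text{where } z_t^k=\big(|x_t^k|/\|x^k\|\big)^{p-1}.$$

Note that $\|z^k\|_*=1$. Since $r_1<1/2$, condition (6) reads $|f_t(x^k)|\le(1+\delta)|x_t^{k+1}|$. With $\zeta=4r_1^{p-1}$, we conclude that

$$|G_t|-\zeta\le(1+\delta)\,\frac{|x_t^{k+1}|}{|x_t^k|}\,\big(w_jz_t^k+\zeta\big).$$

The product of the $n$ ratios $|x_t^{k+1}|/|x_t^k|$ is at most $1/\delta=2^b$. Let $\bar z$ be the average of the $n$ vectors $z^k$, so that $\|\bar z\|_*\le1$. Multiplying the $n$ inequalities and applying the inequality of the arithmetic and geometric means gives

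$$|G_t|-\zeta\le(1+\delta)\,2^{b/n}\,(w_j\bar z_t+\zeta).$$

(This is trivial if the left side is negative.) Since $n\ge b$, we have $(1+\delta)2^{b/n}\le1+b/n+2\delta\le3$. Taking dual norms, and using $2\delta\le\zeta$ and (9), we get

$$\|G\|_*\le w_j+w_jb/n+5N\zeta\le w_j+w_jb/n+\varepsilon_1 .$$

Comparison with (17) gives $n\le w_jb/\varepsilon_1$. ∎

The main result follows by combining the last three lemmas.

**Theorem 6.** *For each $p\in[1,2]$ there are constants $C_0$ and $C$, depending only on $p$, with the following property. Let the demand points have integer coordinates, let $0<\varepsilon\le1$, and let $b\ge C_0(L+\log_2(1/\varepsilon))$. Then, from every starting point, the procedure with outward rounding to $b$ binary places satisfies $W(x^k)\le(1+\varepsilon)W^*$ for all*

$$k\ge\begin{cases}C\,m^2b^3/\varepsilon, & 1<p<2,\\[2pt] C\,b\,(m+1/\varepsilon), & p=1\text{ or }p=2.\end{cases} \tag{19}$$

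*The same holds for every admissible sequence $x^0,\dots,x^k$. In particular, it holds for an exact sequence in $B$ whose terms $x^0,\dots,x^k$ are at distance at least $2^{-b}$ from all the hyperplanes $x_t=a_{it}$.*

**Proof.** Consecutive terms of an admissible sequence are again admissible. It therefore suffices to find $K$, of at most the order shown in (19), such that every admissible sequence $x^0,\dots,x^K$ has $W(x^K)\le(1+\varepsilon)W^*$.

(a) $1<p\le2$. Take $K$ as defined after (8), and suppose that (11) holds. Divide $0,\dots,K-1$ into $K/M$ blocks of $M$ consecutive indices. Discard every block that meets a visit. By Lemma 5, the number discarded is at most

$$\sum_{j=1}^m\Big(\frac{b+w_jb/\varepsilon_1}{M}+2\Big)\le3mb+b/\varepsilon_1 .$$

The remaining blocks, say $n_0$ in number, contain only outer indices. They form at most $m+1$ runs of consecutive blocks. Over each run, $\ln\gamma_k$ falls by at most $b$, because $\delta\le\gamma_k\le1$. Lemmas 3 and 4 now give

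$$\frac{p-1}9\,n_0\le(m+1)b+2\Big(mb+1+(50Kb/\varepsilon_1)^{1/2}\Big).$$

Hence, for a constant $C_2$ depending only on $p$,

$$\frac KM\le C_2\Big(mb+\frac b\varepsilon+\Big(\frac{Kb}\varepsilon\Big)^{1/2}\Big)\le C_2\Big(mb+\frac b\varepsilon\Big)+\frac K{2M}+\frac{C_2^2Mb}{2\varepsilon}.$$

Thus $K/M\le(2C_2+C_2^2)\,b\,(m+M/\varepsilon)$. This contradicts the definition of $K$ if we choose $C_1=(C_2+1)^2$.

So $W(x^l)\le(1+\varepsilon/2)W^*$ for some $l\le K$. By (9) and (10),

$$W(x^K)\le W(x^l)+K\Delta\le(1+\varepsilon)W^* .$$

(b) $p=1$. The objective, the iteration, and conditions (4)–(6) separate by coordinate. In dimension one, neither (1) nor (2) depends on $p$. In each coordinate, merge equal data values and add their weights. This does not increase $m$ or $L$, and by (5) the upper bound in (4) holds for the one-dimensional problem from the second term on. Apply case (a) with $N=1$ and $p=2$, and add the $N$ resulting inequalities. ∎

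The term $b/\varepsilon$ in (19) cannot be improved. Take $N=1$, with points $0$ and $1$ whose weights are in the ratio $1:(1+4\varepsilon)$, and start at $x^0=\delta$. With exact evaluation and outward rounding, $x^{k+1}\le(1+4\varepsilon)x^k+\delta$ while $x^k\le1/2$, so $x^k\le2\delta e^{4\varepsilon k}/\varepsilon$. For $x\le1/2$ we have $W(x)\ge(1+2\varepsilon)W^*$. Hence at least $(b\ln2-\ln(4/\varepsilon))/(4\varepsilon)$ iterations are needed.

## 4. ANALYSIS OF INWARD ROUNDING

An inward rule can cancel the repulsion of a nonoptimal demand point, but only within a few multiples of $\delta$ of that point. We construct instances that send nearly every starting point into this small region. The iterates pass close to $n$ successive points at which the Jacobian matrix of $f$ vanishes, so that their deviation from these points is repeatedly squared.

Fix $p\in[1,2]$, $N\ge1$, and a rational number $\lambda\in(1,2)$. Let $n$ be a large integer, and put $h=2^{-n}$. Asymptotic notation refers to $n\to\infty$, with constants that may depend on $p$, $N$ and $\lambda$. Let $\mathbf 1=(1,\dots,1)$. There are $2n+4$ demand points $\alpha_i\mathbf 1$, as follows.

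| position $\alpha_i$ | $0$ | $n$ | $-j\pm h\ \ (1\le j\le n)$ | $-h^{-1}$ | $h^{-8}$ |
|---|---|---|---|---|---|
| weight $w_i$ | $1$ | $\lambda$ | $h\,\omega_j^\pm$ | $h\,\omega_0$ | $h^{15}$ |

Normalizing the weights does not change $f$, and $f$ commutes with scaling of the coordinates. We carry out both operations later.

**Lemma 7.** *For large $n$ there are rational numbers $\omega_j^\pm\in[1/5,2]$ and $\omega_0=(1+2\lambda)n+o(1)$, of encoding length polynomial in $n$, with the following properties.*

(a) *If every coordinate of $x$ lies in $[h^{-6},\,h^{-8}-h^{-6}]$, then $\|f(x)+n\mathbf 1\|_\infty\le h^4/2$.*

(b) *If $1\le j\le n$ and $E=\|x+j\mathbf 1\|_\infty\le h/2$, then $\|f(x)+(j-1)\mathbf 1\|_\infty\le h^{-3}E^2$.*

(c) *If $\|x\|_\infty\le h$ and $f_t(x)$ is defined by (2), then $0<f_t(x)\le(\lambda+o(1))\|x\|_\infty$, uniformly in $x$.*

**Proof.** Write $\xi_{ij}=\alpha_i+j$. We impose the $2n+1$ linear equations

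$$\sum_iw_i\frac{\xi_{ij}-1}{|\xi_{ij}|}=0,\qquad h\sum_iw_i\frac{\xi_{ij}-1}{\xi_{ij}|\xi_{ij}|}=0\qquad(1\le j\le n), \tag{20}$$

$$\sum_iw_i(\alpha_i+n)=0. \tag{21}$$

The points $-j\pm h$ contribute $-(1-h)\omega_j^+-(1+h)\omega_j^-$ to the first equation in (20), and $-(1-h)\omega_j^++(1+h)\omega_j^-$ to the second. All other points have $|\xi_{ij}|\ge1/2$. Up to sign, the coefficients and right sides of the system therefore differ by $O(nh)$ from those of

$$\omega_j^++\omega_j^-=\frac{j-1}j+\lambda\,\frac{n+j-1}{n+j},\qquad\omega_j^+-\omega_j^-=0,\qquad\omega_0=(1+2\lambda)n .$$

The inverse of the matrix of this last system has maximum row sum norm $1$, and its solution has $\omega_j^\pm\in[1/4,3/2]$. Thus, for large $n$, the system (20),(21) has a unique solution, which differs from this one by $O(n^3h)$. By Cramer's rule, it is rational and of polynomial encoding length.

(a) Put $Y_t=x_t^{p-2}\|x\|^{1-p}\ge1/\|x\|\ge h^8/N$. Every point except $h^{-8}$ has $|\alpha_i|\le h^{-1}$, and therefore $y_{it}=w_iY_t(1+O(h^5))$. Over these points, $\sum w_i|\alpha_i+n|=O(n)$, and $\sum w_i(\alpha_i+n)=O(h^7)$ by (21). For the point $h^{-8}$, we have $y_{it}\le w_i/|x_t-h^{-8}|\le h^{21}\le Nh^{13}Y_t$. Hence $f_t(x)+n=O(nh^5)$, which proves (a).

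(b) At $x=-j\mathbf 1$ we have $y_{it}=N^{(1-p)/p}w_i/|\xi_{ij}|$. The first equation in (20) therefore says that $f(-j\mathbf 1)=-(j-1)\mathbf 1$. As in [8],

$$\frac{\partial f_t}{\partial x_l}=\frac1{s_t}\sum_i\frac{\partial y_{it}}{\partial x_l}\,(a_{it}-f_t).$$

At $-j\mathbf 1$, the derivative $\partial\ln y_{it}/\partial x_l$ equals $(p-1)/(N\xi_{ij})$ for $l\ne t$, with the additional term $(2-p)/\xi_{ij}$ for $l=t$. So every entry of the Jacobian matrix is a multiple of the second sum in (20), and vanishes.

In the cube $\|x+j\mathbf 1\|_\infty\le h/2$, every $|x_l-\alpha_i|$ lies between $|\xi_{ij}|/2$ and $3|\xi_{ij}|/2$, and $|\xi_{ij}|\ge h$. There, $y_{it}$ is within constant factors of $w_i/|\xi_{ij}|$, and the first and second derivatives of $\ln y_{it}$ are $O(h^{-1})$ and $O(h^{-2})$. It follows that the second derivatives of $\pi_i=y_{it}/s_t$ are $O(h^{-2}\pi_i)$. Now $f_t+j=\sum_i\pi_i\xi_{ij}$, and

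$$\sum_i\pi_i|\xi_{ij}|=O\Big(\frac{\sum_iw_i}{\omega_j^+}\Big)=O(1).$$

Hence the second derivatives of $f_t$ are $O(h^{-2})$ in the cube, and Taylor's formula gives (b).

(c) The point $0$ gives $s_t\ge|x_t|^{p-2}\|x\|^{1-p}\ge N^{(1-p)/p}/\|x\|_\infty$. Every other point has $|\alpha_i|\ge1/2$, and so

$$y_{it}\alpha_i=N^{(1-p)/p}\,w_i\operatorname{sign}(\alpha_i)\,(1+O(h)).$$

The points other than $0$ and $n$ have total weight $O(nh)$. Thus $\sum_iy_{it}\alpha_i=N^{(1-p)/p}(\lambda+o(1))$, which proves (c). ∎

**Theorem 8.** *For every inward rule $\psi$ there are $c>0$ and $b_0\ge1$ such that the following holds for each fixed $p\in[1,2]$ and $N\ge1$. For all sufficiently large $n$ there is an instance in $\mathbb R^N$ with $2n+4$ collinear integer points and rational weights, having $L=O(n)$ and encoding length polynomial in $n$, with this property. If $b_0\le b\le2^n$ and the starting point is drawn uniformly from $B$, then, with probability at least $1-2^{-n}$,*

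$$W(x^k)\ge(1+c)\,W^*\qquad\text{for every }k\ge0 .$$

*For rounding to nearest, one may take $c=0.08$.*

**Proof.** If necessary, we reflect the instance and replace $\psi(u)$ by $-\psi(-u)$. We may then assume that $J:=\psi(u_0)<u_0$ for some $u_0>1$. Note that $J\ge1$. Choose a rational $\lambda\in(1,2)$ and an integer $b_0\ge1$ such that $\lambda J+2^{-b_0}<u_0$.

The instance is that of Lemma 7, with the weights normalized and the coordinates multiplied by $h^{-6}$. Its points are integral, and its size is as stated. We argue in the original coordinates, where the mesh is $\delta'=h^6\delta$ and the evaluation error is at most $\delta\delta'$.

Each coordinate of the starting point falls outside the interval in Lemma 7(a) with probability at most $3h^2$. The endpoints of that interval are grid points, so rounding does not move a coordinate out of it. With probability at least $1-3Nh^2\ge1-2^{-n}$, Lemma 7(a) therefore applies to $x^0$. Assume that it does.

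For $1\le k\le n$, put

$$E_k=h^{-3}\|x^k+(n+1-k)\mathbf 1\|_\infty .$$

Then $E_1\le h/2+2h^3\delta$. As long as $k<n$ and $E_k\le1$, Lemma 7(b) gives $E_{k+1}\le E_k^2+2h^3\delta$. By induction,

$$E_k\le h^{2^{k-1}}+3h^3\delta,\qquad1\le k\le n .$$

Since $b\le2^n$, we have $h^{2^{n-1}}\le h^3\delta$ for $n\ge4$, and so $E_n\le4h^3\delta$. One more application of Lemma 7(b) yields

$$\|f(x^n)\|_\infty\le16h^9\delta^2\le\delta\delta' .$$

Each computed coordinate is thus within $2\delta\delta'\le\delta'$ of the data value $0$. Hence $\|x^{n+1}\|_\infty\le\delta'$.

Next we show that the iterates cannot leave the cube $\|x\|_\infty\le J\delta'$. A coordinate for which (2) is undefined is left unchanged. For any other coordinate, Lemma 7(c) shows that the computed value is $u\delta'$, where

$$-1\le u\le(\lambda+o(1))J+\delta\le u_0 .$$

By monotonicity, $-1\le\psi(u)\le J$, as required.

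Every $x^k$ with $k\ge1$ is therefore within $o(1)$ of a point $\xi\mathbf 1$ with $-n\le\xi\le0$. With the unnormalized weights, and for $|\xi|\le n$,

$$N^{-1/p}\,W(\xi\mathbf 1)=|\xi|+\lambda|\xi-n|+(1+2\lambda)n+o(1).$$

This is at least $(1+3\lambda)n-o(1)$ for $\xi\le0$, and equals $(2+2\lambda)n+o(1)$ for $\xi=n$. The assertion follows for $k\ge1$, with any fixed $c<(\lambda-1)/(2+2\lambda)$. It also holds for $k=0$, because $W(x^0)\ge h^{-6}$ while $W^*=O(n)$.

For rounding to nearest, take $u_0=1.45$, $J=1$ and $\lambda=1.4$. Then $(\lambda-1)/(2+2\lambda)=1/12>0.08$. ∎

On these same instances, Theorem 6 shows that outward rounding reaches relative error $\varepsilon$ from every starting point with $O(n+\log(1/\varepsilon))$ binary places.

## 5. CONCLUSIONS

A set of bad starting points of measure zero does not by itself make the Weiszfeld procedure reliable at a reasonable precision. With the usual rounding rules, a random start may fail with probability close to one even when the number of digits is exponential in the number of demand points. The instances in Theorem 8 are collinear and specially constructed. They do not conflict with the limiting statement of [8] for a fixed instance, or with the experiments reported there.

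Rounding away from the data values removes the difficulty. For integer demand points and each fixed $p\in[1,2]$, the original iteration then reaches relative error $\varepsilon$ from every starting point. It needs logarithmically many digits, and a number of iterations polynomial in $m$, $L$ and $1/\varepsilon$. Among the rules (3) that never store a data value, every other rule is inward and falls under Theorem 8.

The constants in Theorem 6 have not been optimized, and those given by our proof grow as $p$ decreases to $1$. For $1<p<2$, a factor $m^2b^2$ separates the upper bound (19) from the lower bound of order $b/\varepsilon$, and we do not know whether it can be removed. The case $p>2$, where the descent property is lost [3], is not covered.

## REFERENCES

1. E. Weiszfeld, Sur le point pour lequel la somme des distances de $n$ points donnés est minimum, *Tohoku Mathematical Journal* **43**, 355–386, (1937).
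2. H.W. Kuhn, A note on Fermat's problem, *Mathematical Programming* **4**, 98–107, (1973).
3. J. Brimberg and R.F. Love, Global convergence of a generalized iterative procedure for the minisum location problem with $l_p$ distances, *Operations Research* **41**, 1153–1163, (1993).
4. R. Chandrasekaran and A. Tamir, Open questions concerning Weiszfeld's algorithm for the Fermat-Weber location problem, *Mathematical Programming* **44**, 293–295, (1989).
5. J. Brimberg, The Fermat-Weber location problem revisited, *Mathematical Programming* **71**, 71–76, (1995).
6. L. Cánovas, R. Cañavate and A. Marín, On the convergence of the Weiszfeld algorithm, *Mathematical Programming* **93**, 327–330, (2002).
7. J. Brimberg, Further notes on convergence of the Weiszfeld algorithm, *Yugoslav Journal of Operations Research* **13**, 199–206, (2003).
8. J. Brimberg and R. Chen, A note on convergence in the single facility minisum location problem, *Computers & Mathematics with Applications* **35** (9), 25–31, (1998).
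9. I.N. Katz, Local convergence in Fermat's problem, *Mathematical Programming* **6**, 89–104, (1974).
10. J. Brimberg and R.F. Love, Local convergence in a generalized Fermat-Weber problem, *Annals of Operations Research* **40**, 33–66, (1992).
11. A. Beck and S. Sabach, Weiszfeld's method: Old and new results, *Journal of Optimization Theory and Applications* **164**, 1–40, (2015).
12. J.G. Morris, Convergence of the Weiszfeld algorithm for Weber problems using a generalized "distance" function, *Operations Research* **29**, 37–48, (1981).
13. A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, *SIAM Journal on Optimization* **25**, 185–209, (2015).
14. Y. Vardi and C.-H. Zhang, A modified Weiszfeld algorithm for the Fermat-Weber location problem, *Mathematical Programming* **90**, 559–566, (2001).
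15. Z.-R. Lai, X. Wu, L. Fang, Z. Chen and C. Li, De-singularity subgradient for the $q$-th-powered $\ell_p$-norm Weber location problem, *Proceedings of the AAAI Conference on Artificial Intelligence*, (2025); arXiv:2412.15546.
16. G. Xue and Y. Ye, An efficient algorithm for minimizing a sum of $p$-norms, *SIAM Journal on Optimization* **10**, 551–579, (2000).
17. M.B. Cohen, Y.T. Lee, G. Miller, J. Pachocki and A. Sidford, Geometric median in nearly linear time, *Proceedings of the 48th ACM Symposium on Theory of Computing*, (2016); arXiv:1606.05225.
18. D. Straszak and N.K. Vishnoi, IRLS and slime mold: Equivalence and convergence, arXiv:1601.02712, (2016).
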